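# INCLUSION–EXCLUSION INEQUALITIES FOR POLYHEDRA AND ABSTRACT TUBES BY PAIRING AND COUNTING

Claude

*Autonomous unpublished manuscript*

The indicator function of a nonempty convex polyhedron in $R^d$ has an inclusion–exclusion expansion in which each term involves at most $d$ half-spaces. The terms are determined by the incidences of the polyhedron or, in degenerate cases, of a small perturbation of it. Truncations of the expansion are alternately lower and upper bounds, and are at least as sharp as the classical ones. Naiman and Wynn proved these inequalities using the nerve theorem and homology theory. We prove them by a short induction that arranges the terms in canceling pairs. Its only geometric step is to move a point along a segment until it meets a hyperplane.

We also prove the truncation and comparison theorems for arbitrary abstract tubes, under the original contractibility hypothesis. Here the truncation error at a point is the rank modulo 2 of an incidence matrix, and Sperner's parity count takes the place of homology theory.

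*Key words and phrases.* Abstract tubes, inclusion–exclusion, Bonferroni inequalities, convex polyhedra.

## 1. Background.

Let $\mathscr P=\bigcap_{i=1}^n H_i$ be a nonempty intersection of closed half-spaces in $R^d$. Naiman and Wynn (1997), continuing their work on unions of balls [Naiman and Wynn (1992)], studied the identity

$$
I_{\mathscr P}=\sum_{J\in\mathscr F}(-1)^{\#(J)}\,I_{\bigcap_{i\in J}H_i^c}. \tag{1}
$$

Here $\mathscr F$ consists of the index sets whose bounding hyperplanes have a common point in $\mathscr P$, and the term for $J=\varnothing$ is 1. They proved that the terms with $\#(J)\le r$ give a lower bound for odd $r$ and an upper bound for even $r$, never worse than the classical bound of the same depth. In general position the identity has depth at most $d$, and other polyhedra are handled by perturbation.

Their proof has two stages. First, central projection and the nerve theorem of Borsuk (1948) show that the terms of (1) which are nonzero at a given exterior point form a contractible complex (their Theorem 2). This is the *abstract tube* property. Second, homology theory yields the inequalities for every abstract tube (their Theorems 4 and 5). Dohmen (2003) gives a book-length account of the subject.

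Parts of this theory have received other treatments. Edelsbrunner (1995) proves the untruncated identity by induction. Kuriki, Miwa and Hayter (2011), starting from the theorem of Naiman and Wynn, show that an outward perturbation makes the depth $d$ identity valid everywhere, rather than almost everywhere. Dohmen (2002) uses an injection to prove truncation bounds for sums defined by kernel operators. Terms also cancel directly when the complexes involved are cones, as in Goaoc, Matoušek, Paták, Safernová and Tancer (2015), but the complexes in (1) need not be cones. Chen, Frick and Shiu (2019) and Jeffs and Novik (2021) prove collapsibility for nerves of open convex sets with convex union; the latter argument takes acyclicity from the nerve theorem. Bauer and Edelsbrunner (2017) pair the simplices of Čech and Delaunay complexes, in general position, by convex optimization. The proofs known to us of the truncation inequalities for (1) all pass through algebraic topology.

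In Section 2 we obtain the identity (1), the inequalities, the comparison with the classical bounds and the abstract tube property from one lemma. No nerve theorem, homology or rank computation is used. Induction on the half-spaces is Edelsbrunner's idea. Splitting a complex according to whether a face contains a given vertex is the recursion for nonevasiveness of Kahn, Saks and Sturtevant (1984). Choosing a hyperplane by moving along a line comes from the shellings of Bruggesser and Mani (1971). Our contribution is to combine these in a statement for which both halves of the split are smaller instances of the same problem, even in degenerate position.

In Section 3 we prove Theorems 4 and 5 of Naiman and Wynn (1997) in full generality. The ingredients of that section are classical, and the simplification there lies in the prerequisites.

## 2. Abstract tubes via pairings.

### 2.1. *Terminology.*

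A *simplicial complex* $\mathscr S$ is a family of subsets of $\{1,\dots,n\}$ that is closed under taking subsets. It is convenient to count the empty set as a face. We write $\mathscr U$ for the complex of all subsets. Let $e_1,\dots,e_n$ be the standard basis of $R^n$, and let $[J]$ be the convex hull of the $e_i$, $i\in J$. The *geometric realization* of $\mathscr S$ is $|\mathscr S|=\bigcup_{J\in\mathscr S}[J]$. The complex is *contractible* if $|\mathscr S|$ is nonempty and there is a continuous map $h:|\mathscr S|\times[0,1]\to|\mathscr S|$ with $h(y,1)=y$ and $h(y,0)$ constant.

Given a collection of sets $\mathscr A=\{A_1,\dots,A_n\}$, put

$$
V(x)=\{i: x\in A_i\},\qquad \mathscr S(x)=\{J\in\mathscr S: J\subseteq V(x)\}.
$$

**DEFINITION 1** [Naiman and Wynn (1997)]. The pair $(\mathscr A,\mathscr S)$ is an *abstract tube* if $\mathscr S(x)$ is contractible for every $x\in\bigcup_i A_i$. It is a *subtube* of an abstract tube $(\mathscr A,\mathscr S^*)$ if, in addition, $\mathscr S\subseteq\mathscr S^*$.

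For a nonempty complex $\mathscr S$ and $r\ge1$, define the signed error of the depth $r$ truncation by

$$
E_r(\mathscr S)=(-1)^{r-1}\Bigg[\sum_{J\in\mathscr S,\ 1\le\#(J)\le r}(-1)^{\#(J)-1}I_{\bigcap_{i\in J}A_i}-I_{\bigcup_iA_i}\Bigg].
$$

The truncation inequality at depth $r$ is the statement $E_r(\mathscr S)\ge0$, and an identity is the statement $E_r(\mathscr S)=0$. The classical error is $E_r(\mathscr U)$. Outside $\bigcup_iA_i$ every error vanishes, so only points of the union need attention. At such a point,

$$
E_r(\mathscr S)(x)=\sum_{J\in\mathscr S(x),\ \#(J)\le r}(-1)^{r-\#(J)}, \tag{2}
$$

where the term $J=\varnothing$ accounts for the indicator of the union.

### 2.2. *The pairing lemma.*

By a *pair* we mean two sets $J$ and $J\cup\{i\}$ with $i\notin J$, taken in that order. The members of a pair cancel in (2) unless the truncation separates them.

**EXAMPLE 1.** Suppose that a point $x$ sees exactly four consecutive edges $1,2,3,4$ of a polygon with at least five edges. Then $\mathscr F(x)$ is a path, and it splits into the pairs

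$$
(\varnothing,2),\quad(1,12),\quad(3,23),\quad(4,34).
$$

No single added index $i$ can serve for all of its faces.

**LEMMA 1.** *Let $C\subseteq R^d$ be convex, and let $f_j$, $j\in V$, be a nonempty finite family of affine functions, all nonnegative at some point $x\in C$. Let $\mathscr K(C,V)$ be the family of those $J\subseteq V$ for which some $y\in C$ satisfies*

$$
f_j(y)=0\quad\text{for } j\in J,\qquad f_j(y)\le0\quad\text{for } j\in V\setminus J.
$$

*Then the subsets of $V$ can be partitioned into pairs so that $\mathscr K(C,V)$ is a union of pairs. The pairs can be listed so that every set comes after its proper subsets.*

**PROOF.** We use induction on $\#(V)$. If $\mathscr K(C,V)$ has no members, fix any $i\in V$ and list the pairs $(J,J\cup\{i\})$, $J\subseteq V\setminus\{i\}$, by increasing size.

Otherwise, all the $f_j$ are nonpositive at some $p\in C$. The function $\min_j f_j$ is nonnegative at $x$ and nonpositive at $p$, so it vanishes at a point $x'\in C$ of the segment between them. Thus all the $f_j$ are nonnegative at $x'$, and $f_i(x')=0$ for some $i$.

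If $V=\{i\}$, the point $x'$ shows that $\mathscr K(C,V)$ is the single pair $(\varnothing,\{i\})$. If not, put

$$
W=V\setminus\{i\},\qquad C_0=C\cap\{f_i\le0\},\qquad C_1=C\cap\{f_i=0\}.
$$

Both convex sets contain $x'$, so the induction hypothesis applies to $(C_0,W)$ and to $(C_1,W)$. By definition, for $J\subseteq W$,

$$
\begin{aligned}
J\in\mathscr K(C,V)&\iff J\in\mathscr K(C_0,W),\\
J\cup\{i\}\in\mathscr K(C,V)&\iff J\in\mathscr K(C_1,W).
\end{aligned}
$$

Take the list for $(C_0,W)$, followed by the list for $(C_1,W)$ with $i$ added to every set. □

### 2.3. *Polyhedra.*

Let $H_i=\{f_i\le0\}$, where $f_1,\dots,f_n$ are nonconstant affine functions on $R^d$, and let $\mathscr P=\bigcap_iH_i$. Errors in this subsection refer to the collection $\mathscr H=\{H_1^c,\dots,H_n^c\}$. The complex in (1) is

$$
\mathscr F=\{J:\text{ some }y\in\mathscr P\text{ has }f_i(y)=0\text{ for all }i\in J\}.
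$$

When the $H_i$ correspond to the facets of a $d$-dimensional polyhedron, this is the facet incidence complex of Naiman and Wynn. We also allow redundant half-spaces and lower-dimensional polyhedra.

**THEOREM 1.** *Suppose that $\mathscr P$ is nonempty.*

(a) *For every $r\ge1$,*

$$
0\le E_r(\mathscr F)\le E_r(\mathscr U).
$$

*If no face of $\mathscr F$ has more than $r$ elements, then $E_r(\mathscr F)=0$. In particular, (1) holds.*

(b) *$(\mathscr H,\mathscr F)$ is an abstract tube.*

**PROOF.** Fix $x\notin\mathscr P$, and apply Lemma 1 with $V=V(x)$ and $C=\bigcap_{i\notin V}H_i$. Then $\mathscr K(C,V)=\mathscr F(x)$.

A pair contributes 1 to (2) if its members have sizes $r$ and $r+1$, and contributes 0 otherwise. Hence $E_r(\mathscr U)(x)$ counts all pairs of these sizes, while $E_r(\mathscr F)(x)$ counts those that lie in $\mathscr F(x)$. This proves (a).

For (b), delete the pairs of $\mathscr F(x)$ in reverse order. When $(J,J')$ is the last pair remaining, $J'$ is the only remaining face that properly contains $J$. If $J\ne\varnothing$, the deletion is therefore an elementary collapse: the simplex $[J']$ deformation retracts onto the union of its facets other than $[J]$. Since $\varnothing\in\mathscr F(x)$, the process ends with a pair $(\varnothing,\{i\})$, whose realization is a point. □

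If no $d+1$ of the hyperplanes meet in $\mathscr P$, then (1) has depth at most $d$. In the remaining cases we perturb, as Naiman and Wynn do. The use of an outward direction to avoid exceptional points is due to Kuriki, Miwa and Hayter (2011). For $\varepsilon\in R^n$, define $\mathscr F^\varepsilon$ like $\mathscr F$, with $f_i-\varepsilon_i$ in place of $f_i$ throughout. The collection $\mathscr H$ is left unperturbed.

**COROLLARY 1.** *Suppose that $\mathscr P$ is nonempty. For all sufficiently small $\varepsilon\in R^n$ the following hold.*

(a) *$\mathscr F^\varepsilon\subseteq\mathscr F$.*

(b) *If $\varepsilon$ avoids a certain finite union of proper linear subspaces, every face of $\mathscr F^\varepsilon$ has at most $d$ elements.*

(c) *If all $\varepsilon_i\ge0$, the conclusions of Theorem 1 hold for $(\mathscr H,\mathscr F^\varepsilon)$. If $\mathscr P$ is $d$-dimensional, they hold for $\varepsilon$ of arbitrary signs at every point off the hyperplanes $\{f_i=0\}$.*

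**PROOF.** Write $f=(f_1,\dots,f_n)$. The set of $\varepsilon$ for which $J\in\mathscr F^\varepsilon$ is

$$
Q_J=\Big\{f(y)+\sum_{i\notin J}t_ie_i:\ y\in R^d,\ t_i\ge0\Big\}.
$$

This is a translate of a finitely generated convex cone, and such cones are closed [Schrijver (1986), Chapter 7]. If $J\notin\mathscr F$, then $Q_J$ misses 0, and hence misses a neighborhood of 0. This gives (a). If $J\in\mathscr F$ and $\#(J)>d$, then $Q_J$ contains 0 and has dimension at most $d+n-\#(J)<n$. This gives (b).

For (c), choose one representative point for each of the finitely many sign patterns in $\{-,0,+\}^n$ taken by $f$. Require $\max_i|\varepsilon_i|$ to be smaller than every nonzero $|f_j(w)|$, where $w$ ranges over the representatives. In either case of (c) the perturbed polyhedron is nonempty, and the representative $w$ of a point $x$ under consideration satisfies

$$
\{i: f_i(w)>\varepsilon_i\}=\{i:f_i(x)>0\}.
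$$

The complex $\mathscr F^\varepsilon(x)$ and the errors at $x$ depend only on this index set. Now apply Theorem 1 to the perturbed polyhedron at $w$. □

A small generic positive $\varepsilon$ meets all these conditions. Thus every nonempty polyhedron has an identity of depth at most $d$, valid at every point, whose truncations are alternating bounds at least as sharp as the classical ones. Integration gives the same statements for any Borel probability measure.

### 2.4. *Arrangements of balls and half-spaces.*

The Euclidean Voronoi tubes of Naiman and Wynn follow by the usual lifting to $R^{d+1}$. Let $g_1,\dots,g_n$ be functions on $R^d$ whose differences are affine. Take $A_i=\{g_i\le t\}$, and let $\mathscr D$ consist of the sets $J$ for which some $y$ has $g_i(y)=\min_jg_j(y)$ for all $i\in J$.

The affine functions $f_i(y,z)=z+g_1(y)-g_i(y)$ define a nonempty polyhedron whose complex $\mathscr F$ is $\mathscr D$. At the point $(x,t-g_1(x))$ we have $f_i=t-g_i(x)$, which is nonnegative for $i\in V(x)$ and nonpositive for $i\notin V(x)$. These signs are all that the proof of Theorem 1 requires, so its conclusions hold for $(\mathscr A,\mathscr D)$. The same is true if $A_i=\{g_i<t\}$.

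The choice $g_i(y)=\|y-x_i\|^2-s_i$ gives balls and the Delaunay complex, and affine $g_i$ give half-spaces. Changing the signs of the $g_i$ and of $t$, and using strict inequalities, gives the complementary sets with the furthest-point complexes.

## 3. Truncation inequalities for general abstract tubes.

For a general tube we are given only a continuous contraction, from which a count must be extracted. We do this with the labeling argument of Sperner (1928). It is a form of simplicial approximation; see Ivanov (2009) for the connection, and for the case of a retraction of a simplex onto its boundary.

Consider formal sums of finite sets, with coefficients modulo 2. The empty set is a basis vector, distinct from 0. Define a linear map by

$$
\partial J=\sum_{i\in J}(J\setminus\{i\}).
$$

Then $\partial\partial=0$, since two elements can be deleted in two orders. For a complex $\mathscr K$, let $L_k$ be the span of its $k$-element faces.

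**LEMMA 2.** *If $\mathscr K$ is contractible and $k\ge0$, every $z\in L_k$ with $\partial z=0$ belongs to $\partial L_{k+1}$.*

**PROOF.** Add a vertex 0, placed at the origin $e_0$. The simplices $[J]$ and $[J\cup\{0\}]$, $J\in\mathscr K$, form the cone $Y=\{ty:y\in|\mathscr K|,\ 0\le t\le1\}$. A contraction $h$ gives a continuous map $\rho(ty)=h(y,t)$ from $Y$ to $|\mathscr K|$ that fixes every point of $|\mathscr K|$.

Subdivide $Y$ barycentrically until each coordinate of $\rho$ varies by less than $1/n$ on each small simplex. Label each vertex $v$ of the subdivision by an index $i$ with $\rho_i(v)\ge1/n$. The labels of a small simplex form a face of $\mathscr K$, because the corresponding coordinates of $\rho$ are positive throughout that simplex.

For the vertex set $\sigma$ of a small simplex, let $\ell\sigma$ be its set of labels if these are distinct, and 0 otherwise. Then $\partial\ell\sigma=\ell\partial\sigma$. This is clear for distinct labels. If two vertices share a label, the two terms of $\ell\partial\sigma$ that omit one of them cancel, and all other terms vanish.

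For a face $J$ of the cone, let $sJ$ be the sum of the small simplices in $[J]$ that have $\#(J)$ vertices, with $s\varnothing=\varnothing$. Then $\partial sJ=s\partial J$. This is immediate for $\#(J)\le1$. For larger $J$, a small simplex of codimension one in $[J]$ is counted once if it lies in the boundary of $[J]$, and twice otherwise. Hence the linear map $\varphi=\ell s$ commutes with $\partial$.

We claim that $\varphi J=J$ for $J\in\mathscr K$. This holds for $J=\varnothing$. For other $J$, all labels on $[J]$ belong to $J$, so $\varphi J$ is either $J$ or 0. By induction on $\#(J)$ we have $\partial\varphi J=\varphi\partial J=\partial J\ne0$, which proves the claim.

Finally, form $w$ by adding the vertex 0 to each term of $z$. Since $\partial z=0$, we have $\partial w=z$. Therefore $z=\varphi z=\varphi\partial w=\partial\varphi w$, and $\varphi w\in L_{k+1}$. □

The remaining step is the rank count of Naiman and Wynn, carried out over a field. Parts (a) and (b) below are their Theorems 4 and 5, with their $m$ equal to $r-1$.

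**THEOREM 2.** *Let $(\mathscr A,\mathscr S)$ be an abstract tube and let $r\ge1$. For $x\in\bigcup_iA_i$, the error $E_r(\mathscr S)(x)$ is the rank modulo 2 of the inclusion matrix between the $r$-element and the $(r+1)$-element faces of $\mathscr S(x)$. Consequently:*

(a) *$E_r(\mathscr S)\ge0$, with equality if no face of $\mathscr S$ has more than $r$ elements.*

(b) *If $(\mathscr A,\mathscr S)$ is a subtube of $(\mathscr A,\mathscr S^*)$, then $E_r(\mathscr S)\le E_r(\mathscr S^*)$.*

**PROOF.** Take $\mathscr K=\mathscr S(x)$, and let $b_k$ be the rank of $\partial$ on $L_k$, so that $b_0=0$. By Lemma 2 and $\partial\partial=0$, the kernel of $\partial$ on $L_k$ has dimension $b_{k+1}$. The number of $k$-element faces is thus $b_k+b_{k+1}$, and (2) telescopes:

$$
E_r(\mathscr S)(x)=\sum_{k=0}^r(-1)^{r-k}(b_k+b_{k+1})=b_{r+1}.
$$

The matrix of $\partial:L_{r+1}\to L_r$ is the stated inclusion matrix, and (a) follows. For (b), the matrix for $\mathscr S(x)$ is a submatrix of the one for $\mathscr S^*(x)$. □

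**REMARK 1.** For $x$ in the union, $|\mathscr U(x)|$ is a simplex. We may therefore always take $\mathscr S^*=\mathscr U$, which gives the comparison with the classical bounds. Part (b) also shows that the perturbed tubes of Corollary 1 are at least as sharp as $(\mathscr H,\mathscr F)$. Since the proof is pointwise, its conclusions hold almost everywhere when contractibility is assumed only almost everywhere.

**REMARK 2.** Some topological content is unavoidable in Theorem 2. Let $n\ge2$, let all the $A_i$ be the same nonempty set, and let $\mathscr S$ consist of the proper subsets of $\{1,\dots,n\}$. Then (2) gives $E_{n-1}(\mathscr S)=1$ on the union. Part (a) therefore implies that the boundary of a simplex is not contractible, which is a form of Brouwer's fixed point theorem. Lemma 2 uses the same tools as Sperner's proof of that theorem. For the polyhedra, Euclidean balls and half-spaces of Section 2, Lemma 1 makes even these tools unnecessary.
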